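# Quantum Reservoirs with $16^n$ Parameters Generalise from $4^n$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the class of all $n$-qubit quantum reservoirs that receive their input through an ancilla of fixed dimension. This class has of order $16^n$ parameters. We show that about $4^n$ samples suffice for generalisation, and that this cannot be improved in general. For polynomial readouts with bounded coefficient sum, the Rademacher complexity on $k$ samples is at most $2^n/\sqrt k$. Readouts of degree $2^n$ attain this bound. For reservoirs that are measured at every step and occasionally reinitialised, the minimax regret for forecasting $m$ outcomes is $\min\{m,\,2^n\sqrt m,\,16^n\}$. The threshold $4^n$ for forecasting persists without any assumption on the dynamics or the data. These statements hold up to factors polynomial in $n$, in the memory time, and in the logarithms of the sample size and the degree.

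## 1. Introduction

A quantum reservoir is an open quantum system that is driven by a time series and whose measured observables are used for prediction (Fujii and Nakajima, 2017). Much of its appeal comes from its size. A stochastic map on $n$ bits has about $4^n$ parameters, whereas a quantum channel on $n$ qubits has about $16^n$. We ask how much of this size must be paid for in training data.

Chmielewski, Amini and Mikael (2025) gave the first risk bounds for quantum reservoirs, within the framework of Gonon et al. (2020). Their bounds for the *Partial Trace Reservoir (PTR)* and the *Random Reinitialisation Reservoir (RRR)* carry a factor $2^{3n/2}$ and grow with the degree of the readout. They single out this growth as the main drawback of their bounds, and they note that their analysis assumes exact expectation values. They give no lower bounds.

For families with few parameters, the exponential factor can be avoided by covering the parameter space, as Caro et al. (2022) do for quantum circuits. Senge (2026, Section 10.30.52) reports a bound polynomial in $n$ for the PTR under a contraction hypothesis. He also reports a possible gap in the verification of that hypothesis, which we do not use. Raza et al. (2024) and Wang (2026) cover multi-time processes in a similar way. For the class of all reservoirs, such arguments require of order $16^n$ samples.

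Better bounds are known when the unknown object is used only once, so that the model is linear in it. Aaronson (2007) learns $n$-qubit states from $O(n)$ samples. Lin et al. (2020) obtain regret $O(\sqrt{mD\log D})$ for $D$-dimensional states under the logarithmic loss. These arguments do not apply to a reservoir, which composes the unknown channel with itself.

In this paper, we treat all reservoirs at once. With the convention of the abstract on lower-order factors, we prove the following.

* The Rademacher complexity is at most $2^n/\sqrt k$ for every input distribution. It is at least $\sqrt{2^n\min\{R_{\max},2^n\}/k}$ for readouts of degree $R_{\max}$ and independent binary inputs (Theorem 3). Exponential growth is therefore unavoidable even for linear readouts, and $2^n$ is the best factor valid for all degrees.
* If the reservoir is measured once per step, with back-action, and is reinitialised at a small rate, the minimax regret is $\min\{m,2^n\sqrt m,16^n\}$ (Theorem 5). The middle regime does not occur for classical reservoirs.
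* Without reinitialisation, contractivity or stationarity, the regret per step still becomes small at $m\approx4^n$, and not earlier (Theorem 5).

The upper bounds rest on one observation. If each use of a channel is replaced by an independent random map of small Kraus rank, then each outcome probability is preserved up to a small *relative* error, and the rank needed does not depend on the dimension.

The ingredients have precedents. Random compression of a single channel appears in Lancien and Winter (2017), where the rank grows with the dimension because all input states are treated simultaneously. See also Yan and Sinitsyn (2022). Our second moment estimate is the usual one for tensor product sketches (Ahle et al., 2020), and our logarithmic estimate is analogous to that of Li and Barron (1999) for mixtures. Obtaining covers from random approximations is Maurey's method, which Daniely and Granot (2019) applied to compositions. To our knowledge, the resulting bounds for recurrent quantum models, and their optimality, are new.

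Section 2 sets up the model, and Section 3 proves the low-rank approximation. Sections 4 and 5 state the results for polynomial readouts and for monitored reservoirs. Section 6 describes what remains open. The longer proofs are in the appendices.

## 2. Framework

### 2.1 General definitions

Logarithms are natural, $\|\cdot\|_1$ and $\|\cdot\|_2$ are Schatten norms, and $\preceq$ is the positive semidefinite order.

**Quantum Reservoir System.** Let $d=2^n$. Fix an ancilla dimension $q\ge2$ and a measurable *encoding* $\chi$ from the input set $D_v$ to the states on $\mathbb C^q$. A reservoir is a completely positive trace preserving map, or *channel*, $\Phi$ on $\mathbb C^d\otimes\mathbb C^q$. Its state evolves by
$$\rho_t=T^\Phi_{v_t}(\rho_{t-1}),\qquad T_v^\Phi(\rho):=\operatorname{tr}_0\Phi(\rho\otimes\chi(v)),$$
where $\operatorname{tr}_0$ traces out the ancilla.

The PTR and the RRR both have this form, with $q=2$ and $\chi(v)=\operatorname{diag}(v,1-v)$. For the PTR, $\Phi$ is unitary. For the RRR, $\Phi$ measures the ancilla and applies one of two channels.

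**Memory Time.** Let $\tau\ge1$ be an integer. We write $\mathcal F_n(\tau)$ for the set of all reservoirs such that
$$\|T^\Phi_{v_\tau}\circ\cdots\circ T^\Phi_{v_1}(\rho-\rho')\|_1\le\tfrac12\|\rho-\rho'\|_1$$
for all inputs and all states $\rho,\rho'$. For such a reservoir, a sequence $\boldsymbol v=(\dots,v_{-1},v_0)$ determines a unique state $\rho^\Phi(\boldsymbol v)$ at time $0$.

Hypothesis $(A_2^T)$ of Chmielewski et al. (2025) is that each $T_v^\Phi$ is an $r$-contraction on states in the norm $\|\cdot\|_2$. It implies our condition with $\tau=\lceil(n/2+1)/\log_2(1/r)\rceil$. Reinitialisation with probability $\alpha$ at each step implies it with $\tau=\lceil1/\alpha\rceil$.

**Readouts.** Let $z_i(\rho)=\operatorname{tr}[\sigma_Z^{(i)}\rho]$. We consider all polynomials $h$ in $z_1,\dots,z_n$ of degree at most $R_{\max}\ge1$ whose coefficients have absolute values summing to at most $A$. For suitable $A$, this includes the linear, polynomial and spatial multiplexing readouts of Chmielewski et al. (2025). The hypothesis class $\mathcal H_n$ consists of all functionals $H(\boldsymbol v)=h(\rho^\Phi(\boldsymbol v))$ with such an $h$ and with $\Phi\in\mathcal F_n(\tau)$.

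**Choi Matrices.** Let $D=(dq)^2=q^24^n$. The Choi matrix of $\Phi$ is the $D\times D$ matrix $J=\sum_{i,j}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$. This correspondence is linear, and $J\succeq0$ if and only if $\Phi$ is completely positive. A channel has $\operatorname{tr}J=dq$. The map with Choi matrix $I$ multiplies traces by $dq$.

### 2.2 Empirical Risk and Rademacher Complexity

For a stationary input and target process $(V_t,Y_t)$, the risk is $R(H)=\mathbb E[\ell(H(\boldsymbol V),Y_0)]$. We take $\ell(\hat y,y)=f(\hat y-y)$, where $f$ is $L_\ell$-Lipschitz and $f(0)=0$. The empirical risk $\hat R_m(H)$ is the average loss over $m$ consecutive times, with all earlier inputs replaced by a fixed element of $D_v$.

The Rademacher complexity is
$$\mathcal R_k(\mathcal H)=\frac1k\,\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{j=1}^k\varepsilon_jH(\boldsymbol V^{(j)})\Big|,$$
where the $\boldsymbol V^{(j)}$ are independent copies of $\boldsymbol V$ and the $\varepsilon_j$ are independent uniform signs.

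### 2.3 Monitored Reservoirs and Regret

Suppose now that the ancilla is measured before it is discarded. The outcome $y\in\{0,\dots,q-1\}$ corresponds to the map
$$\Phi_{v,y}(\rho)=\langle y|\Phi(\rho\otimes\chi(v))|y\rangle .$$
The reservoir starts in a state $\sigma$. As in the RRR, it returns to $\sigma$ after each step with probability $\alpha\in[0,1]$, and this event is not observed. Writing $\mathcal S(\rho)=(1-\alpha)\rho+\alpha\operatorname{tr}[\rho]\sigma$, the outcomes $\boldsymbol y=(y_1,\dots,y_m)$ have probability
$$p_{\Phi,\sigma}(\boldsymbol y\mid\boldsymbol v)=\operatorname{tr}\big[\Phi_{v_m,y_m}\circ\mathcal S\circ\cdots\circ\mathcal S\circ\Phi_{v_1,y_1}(\sigma)\big].$$

Here $\Phi$ and $\sigma$ are arbitrary. For $\alpha=0$ these are the hidden quantum Markov models of Monras et al. (2011), with inputs. See Morguí-Sancho et al. (2026) for monitoring in reservoir computing.

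A *forecaster* $Q$ assigns a distribution to $y_t$ given $v_1,\dots,v_t$ and $y_1,\dots,y_{t-1}$. We write $Q(\boldsymbol y\mid\boldsymbol v)$ for the product of these conditional probabilities. A convex combination of such products again comes from a forecaster. The *minimax regret* is
$$\operatorname{Reg}_m(n,\alpha)=\inf_Q\ \sup_{\Phi,\sigma}\ \sup_{\boldsymbol v,\boldsymbol y}\ \log\frac{p_{\Phi,\sigma}(\boldsymbol y\mid\boldsymbol v)}{Q(\boldsymbol y\mid\boldsymbol v)} .$$
Thus $\operatorname{Reg}_m/m$ is the smallest excess logarithmic loss per step, relative to the best reservoir in hindsight, that can be guaranteed for all data.

## 3. A Low-Rank Approximation of Composed Channels

We first approximate one channel by a random map of Kraus rank at most $K$, and round this map upwards to a finite set. The approximating maps need not preserve the trace.

**Lemma 1.** *Let $K\ge1$ be an integer and $\eta\in(0,1]$. There is a finite set $\mathcal N$ of positive definite $D\times D$ matrices with*
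$$\log|\mathcal N|\le2DK\log(9D^2/\eta)$$
*and the following property. To the Choi matrix $J$ of any channel one can attach a random pair $(\hat J,\tilde J)$ such that*
$$\tilde J\in\mathcal N,\qquad0\preceq\hat J\preceq\tilde J\preceq\hat J+\eta I,\qquad\mathbb E\hat J=J .$$
*Moreover, for every $G\succeq0$ with $\operatorname{tr}[GJ]>0$, the ratio $\beta=\operatorname{tr}[G\hat J]/\operatorname{tr}[GJ]$ satisfies*
$$\mathbb E\beta^2\le1+1/K,\qquad\mathbb E\log\beta\ge-1/K. \tag{1}$$
*If $K\ge D$, the pair can be taken deterministic, with $\hat J=J$.*

**Proof.** If $K\ge D$, take $\hat J=J$. Otherwise let $\Pi$ be a Haar-random orthogonal projection of rank $K$ on $\mathbb C^D$, and set
$$\hat J=\tfrac DK\,J^{1/2}\,\Pi\,J^{1/2}.$$
Then $\mathbb E\hat J=J$. Diagonalising $J^{1/2}GJ^{1/2}$ expresses $\beta$ as a fixed convex combination of variables $\beta_u=\frac DK\langle u|\Pi|u\rangle$, with $u$ a unit vector. The variable $\langle u|\Pi|u\rangle$ has the law $\mathrm{Beta}(K,D-K)$. Hence
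$$\mathbb E\beta_u^2=\Big(1+\frac1K\Big)\frac D{D+1},\qquad\mathbb E\log\beta_u=(\psi(K)-\log K)-(\psi(D)-\log D),$$
where $\psi$ is the digamma function. Since $-1/x\le\psi(x)-\log x\le0$, Jensen's inequality gives (1).

In both cases $\hat J=BB^\dagger$ for some $B\in\mathbb C^{D\times K}$ with $\|B\|_2^2=\operatorname{tr}\hat J\le D\operatorname{tr}J\le D^2$. The ball of radius $D$ in $\mathbb C^{D\times K}$ contains an $\eta/(4D)$-net with at most $(1+8D^2/\eta)^{2DK}$ points. If $B'$ is a nearest net point, then $BB^\dagger-B'B'^\dagger$ has operator norm at most $\eta/2$. Set $\tilde J=B'B'^\dagger+(\eta/2)I$, and let $\mathcal N$ consist of these matrices as $B'$ ranges over the net. ∎

We call $(\hat J,\tilde J)$ a *sketch* of $J$. A *positive form* is a real multilinear function $F(J_1,\dots,J_L)$ of Hermitian matrices that is nonnegative on positive semidefinite arguments. On such arguments it is monotone for $\preceq$. The probability of any outcome of a fixed experiment that uses $L$ channels, once each, is a positive form in their Choi matrices.

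**Lemma 2.** *Take independent sketches of the Choi matrices $J_1,\dots,J_L$ of $L$ channels, which need not be distinct. For a positive form $F$, write $p=F(J_1,\dots,J_L)$ and $\hat p=F(\hat J_1,\dots,\hat J_L)$. Then $\mathbb E\hat p=p$. If $p>0$, then*
$$\mathbb E(\hat p/p-1)^2\le e^{L/K}-1,\qquad\mathbb E\log\hat p\ge\log p-L/K .$$

**Proof.** Fix all arguments but one at positive semidefinite values. As a function of the remaining argument, $F$ equals $\operatorname{tr}[G\,\cdot\,]$ for some $G\succeq0$. Integrate out the sketches one at a time. By Lemma 1, each step preserves the mean, costs a factor of at most $1+1/K$ in the second moment, and costs at most $1/K$ in the expected logarithm. ∎

Neither estimate depends on the dimension or on how small $p$ is.

## 4. Generalisation Bounds for Polynomial Readouts

In this section $C$ denotes an absolute constant.

**Theorem 3.**

*(i) Let $k\ge2$ and $\Lambda=\log(q2^n\tau R_{\max}k)$. For every input distribution,*
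$$\mathcal R_k(\mathcal H_n)\le C\,Aq\tau\Lambda^3\,\frac{2^n}{\sqrt k}.$$

*(ii) Suppose that the inputs are independent and uniform on two values whose encodings have orthogonal supports. If $n\ge4$, $\tau\ge2n$ and $k\ge2^n\min\{R_{\max},2^n\}$, then*
$$\mathcal R_k(\mathcal H_n)\ge\frac A{160\,n}\sqrt{\frac{2^n\min\{R_{\max},2^n\}}k}.$$

Appendices A and B contain the proof. For $R_{\max}=2^n$, fixed $q$ and $\tau$ polynomial in $n$, the two bounds agree up to a polynomial in $n$ and $\log k$. The reservoirs used for (ii) are classical. In this regime, replacing bits by qubits therefore leaves the Rademacher complexity essentially unchanged.

**Remark.** The factor $2^n$ is also needed under hypothesis $(A_2^T)$ with any fixed $r\in(0,1)$, for readouts of degree $2^{O(n^2)}$. This is shown at the end of Appendix B.

To obtain a risk bound, we make the following assumption on the data. It follows from the hypotheses $A^{IO}$ of Chmielewski et al. (2025) when $\chi$ is Lipschitz.

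**$(A^{\rm data})$** The pair $(V_t,Y_t)$ is a fixed function of independent, identically distributed innovations $(\dots,\xi_{t-1},\xi_t)$. There are constants $M,c_0,\tau_0\ge1$ such that $|Y_t|\le M$, and such that any two innovation sequences agreeing in their last $s$ entries give
$$\|\chi(V_t)-\chi(V_t')\|_1+|Y_t-Y_t'|\le c_02^{-s/\tau_0}.$$

**Corollary 4.** *Assume $(A^{\rm data})$ and let $\Lambda=\log(c_0q2^n\tau R_{\max}m)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{H\in\mathcal H_n}|R(H)-\hat R_m(H)|\le C\,L_\ell(A+M)\Big(q\tau\Lambda^32^n+\sqrt{\log(1/\delta)}\Big)\sqrt{\frac{(\tau+\tau_0)\Lambda}m}.$$

The proof is in Appendix C. No parametrisation of the reservoirs enters this bound. In particular, it covers the RRR when its two channels are trained along with its reset state.

## 5. The Minimax Regret of Monitored Reservoirs

We now turn to single-shot operation, where the upper and lower bounds match for all sample sizes.

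**Theorem 5.** *Let $n\ge1$, $m\ge2$ and $\Lambda=\log(2^nm)$. There are constants $c,C>0$, depending only on $q$, such that the following hold for every encoding.*

*(i) For $0<\alpha\le1$,*
$$\operatorname{Reg}_m(n,\alpha)\le C\Lambda\min\big\{m,\ 2^n\sqrt{m/\alpha},\ 16^n\big\}.$$

*(ii) For $0\le\alpha\le1$,*
$$\operatorname{Reg}_m(n,\alpha)\le C\Lambda\min\big\{m,\ (2^nm)^{2/3},\ 16^n\big\}.$$

*(iii) For $0\le\alpha\le1/(8n)$,*
$$\operatorname{Reg}_m(n,\alpha)\ge c\,n^{-4}\min\big\{m,\ 2^n\sqrt m,\ 16^n\big\}.$$
*This lower bound already holds for the expected regret on data generated by a reservoir of the class.*

Appendices D and E contain the proof.

Suppose that $1/\alpha$ is at least $8n$ and at most polynomial in $n$. Up to factors polynomial in $n$ and $\log m$, the optimal excess loss per step is then as follows.

| Sample size | Excess loss per step |
|---|---|
| $m\le4^n$ | $1$ |
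| $4^n\le m\le64^n$ | $2^n/\sqrt m$ |
| $m\ge64^n$ | $16^n/m$ |

The parameter count describes the problem only after $64^n$ observations. For $\alpha=0$, parts (ii) and (iii) place the threshold at $4^n$ for arbitrary dynamics, including reservoirs without the echo state property.

**Remark.** Classical reservoirs have diagonal Choi matrices and initial states. Rounding only the diagonal entries in the last step of Appendix D bounds their regret by $C4^n\Lambda$. The regime $2^n\sqrt m$ is thus a quantum effect.

## 6. Discussion

Each outcome probability of a quantum reservoir is a positive form in its Choi matrix. Positivity lets us replace this matrix by a few matrices of low rank, which reduces the effective number of parameters from $16^n$ to about $4^n$. The remaining parameters become visible only gradually as the accuracy increases.

The degree of the readout enters our upper bounds only through its logarithm. This suggests controlling polynomial readouts through the sum of their coefficients.

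Two gaps remain. For readouts of bounded degree, Theorem 3 places the optimal factor between $2^{n/2}$ and $2^n$, and we have not determined it. For $\alpha=0$, Theorem 5 identifies the threshold but leaves the intermediate regret between $2^n\sqrt m$ and $(2^nm)^{2/3}$. Our results also concern sample size only: the forecaster in Theorem 5 is not computationally efficient.

## Appendix A. Proof of Theorem 3(i)

We first show that monomials of any degree tolerate relative errors in the outcome probabilities.

**Lemma 6.** *For all integers $r_1,\dots,r_n\ge0$, the function $g(u)=\prod_i(\tanh u_i)^{r_i}$ satisfies $|g(u)-g(u')|\le2\max_i|u_i-u_i'|$.*

**Proof.** Put $t_i=|\tanh u_i|$. Since $1-t_i^2\le2(1-t_i)$,
$$\sum_i|\partial_ig|\le2\sum_{i:\,r_i\ge1}r_i(1-t_i)t_i^{r_i-1}\prod_{j\ne i}t_j^{r_j}.$$
Consider independent trials, $r_i$ of which have success probability $t_i$. The sum on the right is the probability of exactly one failure, so it is at most one. ∎

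**Reduction to monomials on a window.** Every readout is a linear combination of monomials with absolute coefficient sum at most $A$. It therefore suffices to treat monomials $h=\prod_iz_i^{r_i}$ and multiply the result by $A$. There are at most $(R_{\max}+1)^n$ of them. Each takes values in $[-1,1]$ and is $R_{\max}$-Lipschitz on states for $\|\cdot\|_1$.

Let $L=\tau\lceil\log_2(2R_{\max}k)\rceil$. Let $\rho$ be the state obtained by starting from $I/d$ and applying only the last $L$ inputs. Then $\|\rho-\rho^\Phi(\boldsymbol v)\|_1\le1/(R_{\max}k)$. Using $\rho$ in place of $\rho^\Phi(\boldsymbol v)$ changes the Rademacher complexity of the monomials by at most $1/k$.

**Approximation at one input.** Fix $\kappa\in[1/k,1]$ and apply Lemma 1 with
$$K=\lceil256\,nL/\kappa^2\rceil,\qquad\eta=\kappa^2/(64R_{\max}dqL).$$
Take $L$ independent sketches of $J$, one for each step of the window. Let $\hat\rho$ and $\tilde\rho$ be the unnormalised final states produced by the matrices $\hat J_t$ and $\tilde J_t$. Then $0\preceq\hat\rho\preceq\tilde\rho$ and $\operatorname{tr}\tilde\rho>0$. Define $\tilde h=h(\tilde\rho/\operatorname{tr}\tilde\rho)$.

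The $2n$ probabilities $p_i^\pm=\frac12\operatorname{tr}[(I\pm\sigma_Z^{(i)})\rho]$ are values of positive forms. Define $\hat p_i^\pm$ in the same way from $\hat\rho$. If $p_i^\pm=0$, then $\hat p_i^\pm=0$ almost surely. Let $\Delta$ be the largest of the errors $|\hat p_i^\pm/p_i^\pm-1|$ over the nonzero probabilities, and let $\zeta=\operatorname{tr}[\tilde\rho-\hat\rho]$. Lemma 2 and the bound $\mathbb E\tilde J_t\preceq J+\eta I$ give
$$\mathbb E\Delta^2\le2n(e^{L/K}-1)\le\frac{4nL}K,\qquad\mathbb E\zeta\le(1+dq\eta)^L-1\le2dq\eta L .$$

Suppose that $\Delta\le1/2$. If $p_i^+p_i^->0$, then $z_i(\rho)=\tanh u_i$ with $u_i=\frac12\log(p_i^+/p_i^-)$. Passing to $\hat\rho/\operatorname{tr}\hat\rho$ changes $u_i$ by at most $2\Delta$. The other $z_i$ equal $\pm1$ and do not change. By Lemma 6, $h$ changes by at most $4\Delta$.

Moreover $\operatorname{tr}\tilde\rho\ge\operatorname{tr}\hat\rho\ge1/2$. The normalisations of $\hat\rho$ and $\tilde\rho$ therefore differ by at most $2\zeta/\operatorname{tr}\tilde\rho\le4\zeta$ in trace norm. It follows that
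$$|h(\rho)-\tilde h|\le4\Delta+\min\{2,4R_{\max}\zeta\}.$$
This inequality is trivial when $\Delta>1/2$. Hence
$$\mathbb E|h(\rho)-\tilde h|^2\le32\,\mathbb E\Delta^2+16R_{\max}\,\mathbb E\zeta\le\kappa^2. \tag{2}$$

**Covering numbers.** Fix any $k$ input sequences and average (2) over them, using the same sketches for all. Some realisation of $\tilde h$ is then within $\kappa$ of $h(\rho)$ in the empirical $L^2$ distance. As a function of the input, $\tilde h$ is determined by the monomial and by an element of $\mathcal N^L$. The covering number $N(\kappa)$ thus satisfies
$$\log N(\kappa)\le n\log(R_{\max}+1)+2LDK\log(9D^2/\eta)\le\frac{Cq^24^n\tau^2\Lambda^4}{\kappa^2},$$
where we used $n\le C\Lambda$ and $L\le C\tau\Lambda$.

Dudley's entropy integral, truncated at scale $1/k$, bounds the Rademacher complexity of the monomials by
$$\frac Ck+\frac C{\sqrt k}\int_{1/k}^1\frac{q2^n\tau\Lambda^2}\kappa\,d\kappa\le Cq\tau\Lambda^3\frac{2^n}{\sqrt k}.\qquad∎$$

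## Appendix B. Proof of Theorem 3(ii)

Call the two inputs $0$ and $1$. The reservoir can read them by measuring the ancilla. Put
$$\nu=n-3,\qquad\mu=\min\{\nu,\lfloor\log_2R_{\max}\rfloor\},\qquad w=\nu+\mu .$$
Then $2^n\min\{R_{\max},2^n\}/64\le2^w\le k$.

**The reservoirs.** For each $x:\{0,1\}^w\to\{0,1\}$ we define a classical reservoir. Its states are a sink, a *loading state* for each binary string of length less than $\nu$, and a *checking state* for each binary string of length at most $\mu$. The empty checking state is called the *flag*.

With probability $\alpha=1/(2n)$, the reservoir moves to the empty loading state. Otherwise it acts as follows on input $v$.

* A loading state $a$ of length less than $\nu-1$ becomes $av$.
* A loading state $a$ of length $\nu-1$ draws $b\in\{0,1\}^\mu$ uniformly. It becomes the checking state $b$ if $x(avb)=1$.
* A checking state whose first symbol is $v$ loses that symbol.
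* In all other cases the reservoir moves to the sink.

There are fewer than $2^{n-1}$ states other than the flag. We represent them by basis states with first qubit $0$, and the flag by a basis state with first qubit $1$. Unused basis states behave like the sink. Since $(1-\alpha)^{2n}\le1/2$, the reservoir belongs to $\mathcal F_n(\tau)$.

The flag can only be reached exactly $w$ steps after the last reinitialisation. If $a\in\{0,1\}^w$ lists the last $w$ inputs, the flag has probability $p_0x(a)$, where
$$p_0=\alpha(1-\alpha)^w2^{-\mu}\ge2^{-\mu}/(8n).$$
The readout $Az_1^{2^\mu}$ therefore equals $A(1-\gamma x(a))$, with
$$\gamma=1-(1-2p_0)^{2^\mu}\ge1-e^{-1/(4n)}\ge1/(5n).$$

**The Rademacher sum.** Let $S_a$ be the sum of the signs $\varepsilon_j$ over the samples whose last $w$ inputs are $a$. The choice $x(a)=\mathbf 1\{S_a>0\}$ and its complement give Rademacher sums that differ by $A\gamma\sum_a|S_a|$. One of the two sums has at least half this absolute value.

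With $\lambda=k2^{-w}\ge1$, we have $\mathbb ES_a^2=\lambda$ and $\mathbb ES_a^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|S_a|\ge\sqrt\lambda/2$. Hence
$$\mathcal R_k(\mathcal H_n)\ge\frac{A\gamma}4\sqrt{\frac{2^w}k},$$
which proves the claim. ∎

For the remark after Theorem 3, take $\mu=\nu$ and $1-\alpha=r2^{-n/2}$ instead. Then
$$\|T_v^\Phi(\rho-\rho')\|_2\le(1-\alpha)\|\rho-\rho'\|_1\le r\|\rho-\rho'\|_2 .$$
The power of $z_1$ of degree $\lceil1/p_0\rceil=2^{O(n^2)}$ has $\gamma\ge1-e^{-2}$. The same argument gives a lower bound of order $A2^n/\sqrt k$ for $k\ge4^n$.

## Appendix C. Proof of Corollary 4

Let $L=\tau\lceil\log_2(2R_{\max}m)\rceil$, $s=\lceil\tau_0\log_2(c_0LR_{\max}m)\rceil$ and $b=L+s$. Then $b\le C(\tau+\tau_0)\Lambda$. All losses are bounded in absolute value by $E:=L_\ell(A+M)$, so we may assume $m\ge4b$.

For each time $t$, form a modified input history and target by setting all innovations up to time $t-b$ to a fixed value. This changes the target, and each of the last $L$ encoded inputs, by at most $1/(LR_{\max}m)$. Channels do not increase the trace norm, and the reservoir has memory time $\tau$. The reservoir state therefore changes by at most $2/(R_{\max}m)$, and the loss by at most $2E/m$.

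In the same way, the padding in $\hat R_m$ changes each loss by at most $E/m$, except at the first $L$ times. At a total cost of $CEb/m$, uniformly in $H$, we may thus use the modified data in both $R$ and $\hat R_m$.

Split the $m$ times into residue classes modulo $b$. Within a class, the modified data are independent and identically distributed, and their number $k$ lies between $m/(2b)$ and $m$. We apply the symmetrisation, contraction and bounded differences inequalities (Boucheron et al., 2013, Chapters 6 and 11). With probability at least $1-\delta/b$, the uniform deviation of the average loss over that class is at most
$$C\Big(L_\ell\,\mathcal R_k(\mathcal H_n)+E\sqrt{\log(2b/\delta)/k}\Big).$$
Here $\mathcal R_k$ refers to the modified input law, to which Theorem 3(i) applies. Take a union bound and average over the classes, noting that $\log b\le\Lambda$. ∎

## Appendix D. Proof of Theorem 5(i) and (ii)

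We cut the trajectory into blocks and reuse one list of sketches in every block. Fix integers $P,K\ge1$, and take $\mathcal N$ from Lemma 1 with $\eta=1/(dqm)$.

**Cutting the trajectory.** Let $S\subseteq\{1,\dots,m-1\}$ be the set of steps after which the reservoir is reinitialised. Its probability is $\pi(S)=\alpha^{|S|}(1-\alpha)^{m-1-|S|}$. The set $S$ divides time into segments. Cut each segment into consecutive blocks of length $P$, the last of which may be shorter. Let $c(S)$ be the number of these additional cuts.

At a cut, the unnormalised state satisfies $\rho\preceq d\operatorname{tr}[\rho]\,(I/d)$. All subsequent maps are positive, so
$$p_{\Phi,\sigma}(\boldsymbol y\mid\boldsymbol v)\le U:=\sum_S\pi(S)\,d^{c(S)}\prod_{B}p_B . \tag{3}$$
The product runs over the blocks of $S$. The factor $p_B$ is the probability of the outcomes in $B$ without reinitialisation. The starting state is $\sigma$ if $B$ opens a segment, and $I/d$ otherwise.

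Let $J_1=\dots=J_P$ be the Choi matrix of $\Phi$. Let $J_0$ be that of the channel which replaces the $n$ qubits by $\sigma$ and then applies $\Phi$. We can now start every block from $I/d$. Its first step uses $J_0$ or $J_1$, and its $j$-th step uses $J_j$ for $j\ge2$. Thus $p_B$ is a positive form in $|B|$ matrices with distinct indices.

**The forecaster.** For $S$ and a list $\mathbf J=(\tilde J_0,\dots,\tilde J_P)\in\mathcal N^{P+1}$, define a forecaster $Q_{\mathbf J,S}$ as follows. It starts each block from $I/d$ and uses the maps of the list in the order just described. If its current state is $\rho$ and its current map is $\tilde\Phi$, it assigns to $y$ the probability
$$\operatorname{tr}\tilde\Phi_{v_t,y}(\rho)/Z_t,\qquad Z_t=\operatorname{tr}\tilde\Phi(\rho\otimes\chi(v_t)).$$
After observing $y_t$, it normalises $\tilde\Phi_{v_t,y_t}(\rho)$ to obtain its next state. All these traces are positive, since the matrices in $\mathcal N$ are positive definite.

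Put
$$\Gamma=\sum_S\pi(S)d^{c(S)},\qquad Q_{\mathbf J}=\frac1\Gamma\sum_S\pi(S)d^{c(S)}Q_{\mathbf J,S}.$$
Let $Q$ be the uniform mixture of the $Q_{\mathbf J}$ over all lists. It does not depend on $\Phi$ or $\sigma$.

**Its regret.** Fix $\Phi,\sigma,\boldsymbol v,\boldsymbol y$ with $p_{\Phi,\sigma}(\boldsymbol y\mid\boldsymbol v)>0$. Draw $\mathbf J$ by sketching $J_0,\dots,J_P$ independently. The probability that $Q_{\mathbf J,S}$ assigns to a block $B$ telescopes to $\tilde p_B/\prod_{t\in B}Z_t$, where $\tilde p_B$ is the form $p_B$ evaluated at the matrices $\tilde J_j$.

By monotonicity and Lemma 2, $\mathbb E\log\tilde p_B\ge\log p_B-|B|/K$ whenever $p_B>0$. The state at time $t$ depends only on sketches used earlier in the same block, so it is independent of the current sketch. Since $\mathbb E\tilde J_j\preceq J_j+\eta I$, we obtain $\mathbb EZ_t\le1+dq\eta$, and so $\mathbb E\log Z_t\le1/m$.

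We sum over the blocks, which requires no independence between them:
$$\mathbb E\log Q_{\mathbf J,S}\ge\sum_B\log p_B-m/K-1 . \tag{4}$$

Let $\omega_S=\pi(S)d^{c(S)}\prod_Bp_B/U$. These weights sum to one and do not depend on $\mathbf J$. Concavity of the logarithm gives
$$\log\frac{\Gamma\,Q_{\mathbf J}}U\ge\sum_{S:\,\omega_S>0}\omega_S\log\frac{Q_{\mathbf J,S}}{\prod_Bp_B}.$$
By (4), the right side has expectation at least $-m/K-1$, so some list achieves at least this value. Together with (3) and Lemma 1, this yields
$$\operatorname{Reg}_m\le(P+1)\log|\mathcal N|+\frac mK+1+\log\Gamma\le C4^nPK\Lambda+\frac mK+\log\Gamma. \tag{5}$$

**Choice of parameters.** The uniform forecaster has regret at most $m\log q$. This gives the first term in each minimum.

For (i), take $P=\lceil\log(2dm)/\alpha\rceil$, so that $d(1-\alpha)^P\le1/(2m)$. Extend the reinitialisation process to all positive times. Its gaps $G_1,G_2,\dots$ are independent, with $\mathbb P(G_i>j)=(1-\alpha)^j$, and $c(S)\le\sum_{i\le m}\lfloor(G_i-1)/P\rfloor$. Therefore
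$$\Gamma\le\Big(\sum_{j\ge0}d^j(1-\alpha)^{jP}\Big)^m\le\Big(1-\frac1{2m}\Big)^{-m}\le2 .$$
If $\sqrt{m\alpha}\ge2^n\Lambda$, take $K=\lceil\sqrt{m\alpha}/(2^n\Lambda)\rceil$. Then (5) is at most $C\Lambda2^n\sqrt{m/\alpha}$. Otherwise $m\le\Lambda2^n\sqrt{m/\alpha}$, and the uniform forecaster suffices.

For (ii), use $c(S)\le m/P$, which gives $\log\Gamma\le nm/P$. If $m\ge4^n$, take $P=K=\lceil(m/4^n)^{1/3}\rceil$. Then (5) is at most $C\Lambda(2^nm)^{2/3}$. Otherwise $m\le(2^nm)^{2/3}$, and the uniform forecaster suffices.

Finally, take $K=D$ and $P=m$, so that $\Gamma=1$. The sketches are now deterministic with $\hat J_j=J_j$, so the term $m/K$ is absent. Only lists with $\tilde J_1=\dots=\tilde J_P$ are needed. Mixing over these $|\mathcal N|^2$ lists gives regret at most $2\log|\mathcal N|+1\le C16^n\Lambda$. ∎

## Appendix E. Proof of Theorem 5(iii)

As is usual in lower bounds for tomography, we hide many independent signs in a small perturbation of a maximally mixed object. We then build a reservoir that tests these signs on itself and ignores its input.

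Assume $n\ge9$, and put $\nu_{\max}=n-1-\lceil\log_2(8n)\rceil\ge1$. Let $1\le\nu\le\nu_{\max}$ and $0\le\mu\le\nu$, and write $N=2^\nu$ and $s=2^\mu$.

**A family of channels.** Consider a register consisting of one control qubit and $\nu$ further qubits. Let $i=(a,u)$, where $a\in\{0,1\}^\nu$, and $u\in\{0,1\}^\mu$ is padded with zeros to length $\nu$. Define
$$X_i=|0,a\rangle\langle1,a\oplus u|+|1,a\oplus u\rangle\langle0,a|,\qquad|\phi_i^\pm\rangle=\frac{|0,a\rangle\pm|1,a\oplus u\rangle}{\sqrt2}.$$
The $X_i$ are real, symmetric and traceless. They satisfy
$$\langle\phi_i^\pm|X_j|\phi_i^\pm\rangle=\pm\delta_{ij},\qquad\sum_iX_i^2=sI. \tag{6}$$

Let $x=(x_{ij})$ consist of $k_0=N^2s^2$ independent uniform signs, and set $W_x=\sum_{i,j}x_{ij}X_i\otimes X_j$. We use the following bound of Tropp (2012, Theorem 4.1). For Hermitian $p\times p$ matrices $A_l$ and independent uniform signs $\varepsilon_l$, the operator norm satisfies
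$$\mathbb P\Big(\Big\|\sum_l\varepsilon_lA_l\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2\|\sum_lA_l^2\|}\Big).$$
Here $p=4N^2$ and $\sum_lA_l^2=s^2I$. Define $\theta>0$ by $\theta^{-2}=2s^2\log(64N^2)$, which is at most $3ns^2$. Then $\theta\|W_x\|\le1$ with probability at least $7/8$. Call such an $x$ *good*.

For good $x$, the matrix $(I+\theta W_x)/(2N)$ is the Choi matrix of the channel
$$\Psi_x(\rho)=\frac1{2N}\Big(\operatorname{tr}[\rho]\,I+\theta\sum_{i,j}x_{ij}\operatorname{tr}[X_i\rho]\,X_j\Big).$$
For other $x$, let $\Psi_x$ be the completely depolarising channel.

**The reservoir.** A *run* starts with the register in the state $|+\rangle|0^\nu\rangle$. It performs the following operations, one bit at a time.

1. Draw and report the uniform bits of $a$, flipping qubit $l$ when $a_l=1$.
2. Draw and report the uniform bits of $u$, applying a CNOT from the control to qubit $l$ when $u_l=1$. The state is now $\phi_i^+$, with $i=(a,u)$.
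3. Apply $\Psi_x$.
4. Repeat operation 2 with fresh bits $u'$. This maps $\phi^\pm_{(a',u')}$ to $|\pm\rangle|a'\rangle$.
5. Measure the $\nu$ qubits and report the result $a'$. Then measure the control in the basis $|\pm\rangle$ and report the sign $g$ as a bit.

Write $j=(a',u')$. By (6), given $i$ and $u'$, the result $(a',g)$ has probability $(1+\theta gx_{ij})/(2N)$ when $x$ is good. Hence $(i,j)$ is uniform on its $k_0$ values and $\mathbb E[g\mid i,j]=\theta x_{ij}$.

A run writes one symbol into the ancilla at each step. It first writes $110$, and then each reported bit followed by $0$. Operation 3 is performed while one of these zeros is written. A run thus lasts $4\nu+4\mu+5\le8n$ steps.

Reported bits need not be stored, so the reservoir needs only the register and a classical clock of $\lceil\log_2(8n)\rceil$ bits. It fits into $n$ qubits. Let $\sigma$ be its state at the start of a run. The reservoir returns to $\sigma$ when a run is completed, and a reinitialisation interrupts the current run and starts a new one.

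The completed runs can be recognised from the outcomes: they are exactly the substrings of the form $110\,b_10\,b_20\cdots$ of full length. Indeed, every run starts with a $1$, and the next symbol is again $1$ whether or not the run is interrupted. No run can therefore start after the first position of such a substring. The substring lies within a single run, which must be complete.

**Recovering the signs.** Given $x$, the runs are independent and identically distributed. Each is completed with probability at least $(1-1/(8n))^{8n}\ge1/4$, independently of its content.

Let $M_0=\lceil16k_0/\theta^2\rceil$, so that $64\le M_0\le49nN^2s^4$. Suppose that
$$m\ge3200\,n^2N^2s^4. \tag{7}$$
Then the first $8M_0$ runs end by time $m$. By Chebyshev's inequality, fewer than $M_0$ of them are completed with probability at most $3/(2M_0)\le1/16$.

Estimate $x_{ij}$ by the sign of the sum of $g$ over those of the first $M_0$ completed runs that report $(i,j)$. For good $x$, this sum has mean $M_0\theta x_{ij}/k_0$ and variance at most $M_0/k_0$. It fails to have the correct sign with probability at most $k_0/(M_0\theta^2)\le1/16$. We thus obtain an estimate from $y_1,\dots,y_m$ whose total error probability is at most $1/8+1/16+1/16=1/4$.

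Fix any input sequence, and let $p_x$ be the law of the outcomes. The signs are independent, so the mutual information $I(x;\boldsymbol y)$ is at least $\sum_{i,j}I(x_{ij};\boldsymbol y)$. By Fano's inequality, each term is at least $\log2+\frac14\log\frac14+\frac34\log\frac34>\frac18$. Every forecaster $Q$ therefore satisfies
$$\mathbb E_x\,\mathbb E_{\boldsymbol y\sim p_x}\log\frac{p_x(\boldsymbol y)}{Q(\boldsymbol y\mid\boldsymbol v)}\ge I(x;\boldsymbol y)\ge\frac{N^2s^2}8. \tag{8}$$

**Choice of parameters.** Let $m'=m/(3200n^2)$ and $N_{\max}=2^{\nu_{\max}}\ge2^n/(32n)$.

If $4\le m'<N_{\max}^2$, take $s=1$ and the largest power of two $N$ with $N^2\le m'$. Then $N^2s^2\ge m'/4$.

If $m'\ge N_{\max}^2$, take $N=N_{\max}$ and the largest power of two $s\le N$ with $N^2s^4\le m'$. Then $N^2s^2\ge\min\{N^4,N\sqrt{m'}/4\}$.

In both cases (7) holds, and (8) gives the bound $cn^{-4}\min\{m,2^n\sqrt m,16^n\}$.

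It remains to treat $m'<4$ or $n<9$. There the claimed bound is at most $\log2$ once $c$ is small enough. The two reservoirs that always write $0$ and always write $1$ force a regret of at least $\log2$. ∎
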